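# The Price of Latent Overlaps: Minimax Source Selection in a Gaussian Weak-to-Strong Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak-to-strong generalization benefits from *overlap points*, which carry both an easy and a hard pattern. Shin, Cooper and Sala proposed collecting such points by treating $K$ data sources as bandit arms. Their regret bound, of order $\sqrt{KT\log T}$, presumes an unbiased overlap detector. We determine the best possible regret when overlaps must be inferred from the features.

We use their Gaussian model, with recognizable hard-only points, a weak model that is optimal on the easy features and has edge $\gamma$, and a shared hard pattern in $\mathbb R^d$ of known norm $\lambda\ge1$. If every source has hard-only density at least $h\in[1/(100K),1/2]$, the minimax regret is, up to absolute constants,

$$\sqrt{KT}+\min\{S,\,A\sqrt{KS}\},$$

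where $D=\max\{1,d/\lambda^4\}$, $A=\min\{D^{1/4}/\gamma,\,D^{1/2}\}$ and $S=\min\{T,D/h\}$. A polynomial-time algorithm attains it. For every $h\in[0,1/2]$ we determine the minimax regret up to logarithmic factors. For $h=0$ and fixed $\gamma$, the bipartite planted clique conjecture implies that efficient algorithms can be polynomially worse than optimal.

## 1 Introduction

A strong model trained on the predictions of a weak one can outperform its supervisor (Burns et al., 2023). Whether it does depends on the data. Shin et al. (2025) trace the effect to *overlap points*: the weak model labels them through an easy pattern, and the strong model uses those labels to learn a hard pattern. Their practical advice is to spend the data budget on the source with the largest overlap density.

They support this advice with two guarantees. Their Theorem 4.2 separates overlap points from easy-only points, and is informative only when $d/\lambda^4$ is bounded. Their Theorem 4.3 bounds the regret of source selection, and does not involve $d$ or $\lambda$. Its proof applies Hoeffding's inequality to the *detected* overlap fraction, centered at the *true* density. It therefore leaves out the cost of overlaps being latent.

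We ask ***how well any algorithm can select sources when it sees only the features***. In the Gaussian model of Section 3, we obtain three answers.

- **Sources with hard-only points.** If a $1/(100K)$ fraction of each source is hard-only, we find the minimax regret up to constants and attain it in polynomial time (Theorem 1). It can exceed $\sqrt{KT}$ by a power of the dimension, whatever detector is used.
- **Few or no hard-only points.** For every guaranteed hard-only density $h\le1/2$, we find the minimax regret up to logarithmic factors (Theorem 2). A further term appears, which we attain by exhaustive search.
- **Computation.** For $h=0$, a fixed weak model and polynomial budgets, the bipartite planted clique conjecture implies that no efficient policy beats our efficient algorithm by a power of $d$ (Theorem 3).

The efficient algorithm ***never decides whether an individual point is an overlap point***. It estimates each source's density from batch averages.

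## 2 Related Work

**Weak-to-Strong Generalization and Data Collection.** Lang et al. (2024) and Charikar et al. (2024) explain the student's gain on a given distribution. The overlap model and the selection problem are due to Shin et al. (2025). Harding et al. (2026) study minimax data collection from biased and costly sources, with estimation and prediction risk as the objective. We know of no earlier regret lower bound that accounts for latent overlaps.

**Mixture Detection.** Laurent et al. (2015) is the closest statistical work. For a shift of bounded norm and unknown direction, they show that a Gaussian component of weight $o$ is detectable from $n$ points at the rate $o\lambda\asymp d^{1/4}/\sqrt n$. Our first estimator adapts their test, and we use their prior. We additionally handle unbounded shifts, noisy weak labels, hard-only points and adaptive sampling. The function $\Psi$ in Theorem 2 is a reparametrization of the detection boundary of Ingster (1997) and Donoho and Jin (2004). Subset scans and truncated second moments are standard; see Butucea and Ingster (2013). The sample size $d/\lambda^4$ is familiar from two-component clustering (Ndaoud, 2022).

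**Bandits with High-Dimensional Structure.** Thuot et al. (2024) obtain budgets with a $\sqrt d$ term for clustering arms from vector feedback, and find no computational gap there. Lattimore and Hao (2021) study an unknown direction with observed rewards. Our rewards are never observed. Our index rule is a batched form of MOSS (Audibert and Bubeck, 2009).

**Average-Case Reductions.** Theorem 3 follows the approach of Berthet and Rigollet (2013). Its Gaussianization and cloning steps come from Ma and Wu (2015) and Brennan et al. (2018).

## 3 Source Selection with Latent Overlaps

We first specify what the learner observes, and then give the efficient algorithm.

### 3.1 The Gaussian Overlap Model

**Setup.** There are $K\ge2$ sources and a budget of $T\ge K$ points. A point from source $s$ has a uniform label $y\in\{\pm1\}$ and an independent type. Given these, its two feature blocks are independent.

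| Type | Probability | $x_{\rm easy}$ | $x_{\rm hard}\in\mathbb R^d$ |
|---|---|---|---|
| overlap | $o_s$ | $\mathcal N(y\mu_e,I)$ | $\mathcal N(y\mu,I)$ |
| hard-only | $h_s$ | $0$ | $\mathcal N(y\mu,I)$ |
| easy-only | $1-o_s-h_s$ | $\mathcal N(y\mu_e,I)$ | $\mathcal N(0,I)$ |

At step $t$, a policy chooses a source $s_t$ and sees the features of one fresh point. It sees neither the label nor the type. With $o^*=\max_s o_s$, its regret is

$$\mathbb E\sum_{t=1}^T(o^*-o_{s_t}).$$

As in Section 4.2 of Shin et al., hard-only points can be recognized exactly. Their appendix also uses a version in which the zero block is replaced by noise. Our lower bounds apply to that version too, since a policy can add the noise itself.

> **Main assumptions**
>
> **(A1)** All sources share $\mu$. Its direction is unknown, and its norm $\lambda\ge1$ is known.
>
> **(A2)** The vector $\mu_e\neq0$ is known, and $f_{\rm weak}(x)=\operatorname{sign}\langle\mu_e,x_{\rm easy}\rangle$. Its error on easy-only and overlap points is $(1-\gamma)/2$, where $\gamma=2\Phi(\|\mu_e\|)-1$.
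>
> **(A3)** Every $h_s$ is at least a known number $h\in[0,1/2]$.

**Notation.** The minimax regret $R^*$ is the infimum over policies of the worst regret over these instances. With $D/0=\infty$, put

$$D=\max\{1,d/\lambda^4\},\quad A=\min\{D^{1/4}/\gamma,\,D^{1/2}\},\quad S=\min\{T,D/h\},\quad L=\log(2T).$$

The letters $c,C$ denote positive absolute constants that may change between uses.

### 3.2 Selecting Sources Without Detecting Overlaps

A policy has two tasks: **(T1)** compare sources while $\mu$ is unknown, and **(T2)** exploit a rough estimate of $\mu$ once it has one.

Convert each point to the *signed vector* $w=f_{\rm weak}(x)\,x_{\rm hard}$. For a hard-only point, let $w$ instead be a fresh standard Gaussian vector. In source $s$,

$$w=\xi\mu+g,\qquad \xi\in\{0,\pm1\},\qquad \mathbb E\xi=\gamma o_s,\qquad\mathbb E\xi^2=o_s,\tag{1}$$

where $g\sim\mathcal N(0,I_d)$ is independent of $\xi$.

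For T1, take $n$ signed vectors with average $\bar w$, and define

$$\hat o=\begin{cases}\dfrac1{\gamma\lambda}\sqrt{\Big(\|\bar w\|^2-\dfrac{d-1}n\Big)_+}&\text{if }\gamma\ge D^{-1/4},\\[3mm]\dfrac1{n\lambda^2}\displaystyle\sum_{i=1}^n(\|w_i\|^2-d),\ \text{clipped to }[0,1],&\text{otherwise.}\end{cases}\tag{2}$$

For T2, associate with each unit vector $v$ the score $r_v(w)=1-\sqrt2\,e^{-\langle v,w\rangle^2/2}$. A Gaussian integral gives

$$\mathbb E\,r_v(w)=\kappa(v)\,o_s,\qquad \kappa(v)=1-e^{-\langle v,\mu\rangle^2/4}.\tag{3}$$

Call $v$ *aligned* if $\langle v,\mu\rangle^2\ge1/2$. In that case $\kappa(v)\ge1/9$. The factor $\kappa(v)$ is common to all sources, so it need not be known.

**Algorithm 1: Batched Index Rule**

*Input:* a budget $N$, a batch estimator and a width $B$.

1. Give every source the index $+\infty$.
2. Choose a source with the largest index and draw its next batch. Each source has successive batch sizes $n=1,2,4,\dots$.
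3. Set its index to the estimate from this batch plus $b(n)=B\sqrt{\log_+(N/(Kn))/n}$.
4. Repeat steps 2–3 until the budget is spent, truncating the last batch.

**Algorithm 2: Two-Stage Source Selection**

1. Put $a=\lceil C_0(D+\log(T/K))\rceil$ and $N=\min\{T,\lceil2a/h\rceil\}$, where $C_0$ is a large absolute constant.
2. Run Algorithm 1 for $N$ points, with estimator (2) and width $8A$.
3. Let $v$ be the top right singular vector of the matrix whose rows are the hard features of the first $a$ hard-only points. If fewer have appeared, choose $v$ arbitrarily.
4. Run Algorithm 1 afresh for $T-N$ points, with the batch average of $r_v$ as estimator and width $1$.

## 4 Theoretical Analysis

We show that Algorithm 2 is minimax optimal when hard-only points are available, and then examine what changes when they are scarce. All results assume (A1)–(A3).

### 4.1 Minimax Regret with Hard-Only Points

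**Theorem 1.** *Suppose $h\ge1/(100K)$, or more generally $A^2S\le100KD^2$. Then, up to absolute constants,*

$$R^*\asymp\sqrt{KT}+\min\{S,\,A\sqrt{KS}\},$$

*and Algorithm 2 attains this rate.*

The first term is the regret with an exact detector. The second is the price of latent overlaps. Hard-only points limit its duration to $D/h$ steps. Weak labels lower its multiplier from $D^{1/2}$ to $D^{1/4}/\gamma$, provided $\gamma>D^{-1/4}$. The proof is in Appendix C.1.

### 4.2 Statistical and Computational Limits with Few Hard-Only Points

**Unrestricted Policies.** For $x>0$, define

$$\Psi(x)=\max_{1\le p\le2}x^{-1/p}e^{-(p-1)\lambda^2/2}=\begin{cases}1/x,&\log x\le\lambda^2/2,\\ e^{\lambda^2/2-\lambda\sqrt{2\log x}},&\lambda^2/2\le\log x\le2\lambda^2,\\ x^{-1/2}e^{-\lambda^2/2},&\log x\ge2\lambda^2.\end{cases}$$

**Theorem 2.** *For every $h\in[0,1/2]$, let $M=\min\{S,\ A\sqrt{KS},\ S\,\Psi(S/(KD))\}$. Then*

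$$c\Big(\sqrt{KT}+\frac{M}{\min\{\lambda^2,L\}}\Big)\le R^*\le CL^5\big(\sqrt{KT}+M\big).$$

The new term is the cost of finding an aligned direction from the overlap points themselves. It equals $KD$ when $\lambda^2\ge2L$. The proof is in Appendix C.2.

**Efficient Policies.** We use the following conjecture (Brennan and Bresler, 2020). As is customary in such reductions, algorithms may use real arithmetic and sample Gaussians.

**Bipartite planted clique (BPC) conjecture.** *Let $n_1$ and $d$ be polynomially related, with $k_1=o(\sqrt{n_1})$ and $k_2=o(\sqrt d)$. No polynomial-time test distinguishes, with total error tending to zero, a uniform $n_1\times d$ binary matrix from one with a randomly placed $k_1\times k_2$ all-ones submatrix.*

**Theorem 3.** *Let $h=0$, and fix $\mu_e$ and $\eta>0$. Let $K,T,\lambda$ be efficiently computable functions of $d$, with $T\le d^{O(1)}$. Algorithm 2 has regret $O(\min\{T,D^{1/4}\sqrt{KT}\})$. Under the BPC conjecture, no polynomial-time policy has worst-case regret at most*

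$$d^{-\eta}\min\{T,\,D^{1/4}\sqrt{KT}\}$$

*for all large $d$.*

In this setting, any polynomial saving from the third term of Theorem 2 is out of reach of efficient policies. The proof is in Appendix C.3.

## 5 Examples

We evaluate the theorems in four settings. Throughout, $K$ and $\gamma$ are fixed.

**A Constant Fraction of Hard-Only Points.** For $h=1/3$, Theorem 1 gives four regimes.

| Budget | $T\le D^{1/2}$ | $D^{1/2}\le T\le D$ | $D\le T\le D^{3/2}$ | $T\ge D^{3/2}$ |
|---|---|---|---|---|
| Minimax regret | $T$ | $D^{1/4}\sqrt T$ | $D^{3/4}$ | $\sqrt T$ |

At $\lambda=1$ and $T=d$, the best worst-case regret per point is of order $d^{-1/4}$. With $n$ points per round, the bound of Shin et al. would give $O(\sqrt{n\log d/d})$. No detector can deliver that bound unless $n\gtrsim\sqrt d/\log d$.

**No Hard-Only Points, Fixed Signal.** Let $h=0$ and fix $\lambda$. Taking $p=2$ gives $T\Psi(T/(KD))\ge e^{-\lambda^2/2}\sqrt{DKT}$. Theorem 2 and the bound (5) below then give $R^*\asymp\min\{T,d^{1/4}\sqrt T\}$. The factor $d^{1/4}$ persists however large the budget is.

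**No Hard-Only Points, Logarithmic Signal.** Let $h=0$, $\lambda^2=r\log d$ and $T=d^\tau$, with $\tau>1+2r$. Then

$$R^*=\sqrt T\;d^{\min\{1/4,\,(1-r)_+/2\}+o(1)}.$$

The exponent starts to fall at $\lambda^2=\frac12\log d$ and vanishes at $\lambda^2=\log d$. Under BPC, it stays at $1/4$ for efficient policies.

**No Hard-Only Points, Polynomial Signal.** Let $h=0$, $\lambda=d^{1/8}$ and $T=d$. The minimax regret is $d^{1/2+o(1)}$. Under BPC, the best exponent for efficient policies is $5/8$.

## 6 Conclusion

We determined how much latent overlaps cost in source selection for the Gaussian model. The answer separates the contributions of weak labels, hard-only points and computation.

Our results concern regret in overlap density, and do not bound the student's test error. They use isotropic noise and one shared hard pattern of known norm. Removing the logarithmic gap in Theorem 2 remains open, as does a matching computational bound for vanishing $\gamma$ or small positive $h$.

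## References

- Audibert and Bubeck (2009). Minimax policies for adversarial and stochastic bandits. COLT.
- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Berthet and Rigollet (2013). Computational lower bounds for sparse PCA. arXiv:1304.0828.
- Boucheron, Bousquet and Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*
- Brennan and Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.
- Brennan, Bresler and Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. COLT.
- Burns et al. (2023). Weak-to-strong generalization: eliciting strong capabilities with weak supervision. arXiv:2312.09390.
- Butucea and Ingster (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli.*
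- Charikar, Pabbaraju and Shiragur (2024). Quantifying the gain in weak-to-strong generalization. NeurIPS.
- Donoho and Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*
- Harding, Singh and Kandasamy (2026). Learning from biased and costly data sources: minimax-optimal data collection under a budget. arXiv:2602.17894.
- Ingster (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*
- Lang, Sontag and Vijayaraghavan (2024). Theoretical analysis of weak-to-strong generalization. NeurIPS.
- Lattimore and Hao (2021). Bandit phase retrieval. arXiv:2106.01660.
- Laurent, Marteau and Maugis-Rabusseau (2015). Multidimensional two-component Gaussian mixtures detection. arXiv:1509.09129.
- Laurent and Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*
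- Ma and Wu (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*
- Ndaoud (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*
- Shin, Cooper and Sala (2025). Weak-to-strong generalization through the data-centric lens. ICLR. arXiv:2412.03881.
- Thuot, Carpentier, Giraud and Verzelen (2024). Active clustering with bandit feedback. arXiv:2406.11485.
- Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.

# Appendix

Appendix A collects notation, Appendix B gives the exhaustive-search algorithm, and Appendix C contains the proofs.

## A Glossary

| Symbol | Meaning |
|---|---|
| $o_s,\ h_s$ | overlap and hard-only densities of source $s$ |
| $\lambda,\ u$ | norm and direction of the hard pattern, so $\mu=\lambda u$ |
| $\gamma$ | edge of the weak model |
| $D,\ A,\ S$ | effective dimension, regret multiplier, effective horizon |
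| $w,\ r_v$ | signed vector and its score along $v$ |
| $\Phi,\ \bar\Phi$ | standard normal distribution function and upper tail |

## B Algorithm Details

For $o>0$, let

$$H(o)=\min_{1\le p\le2}o^pe^{p(p-1)\lambda^2/2}.$$

By the definitions, $H$ is increasing, $\Psi$ is decreasing, and $x\Psi(x)$ is nondecreasing. Also

$$H(\Psi(x))=1/x,\qquad H(\alpha o)\ge\alpha H(o)\quad\text{for }\alpha\ge1.\tag{4}$$

Put $\delta(n)=C_1L^4\Psi(n/D)$ for a large absolute constant $C_1$, and put $e_n=\sqrt{3L/n}$.

**Candidate Directions.** Let $X$ have $n$ signed vectors as its rows. If $\delta(n)>1$, the candidate list is empty. Otherwise, form it as follows.

- If $\lambda^2\ge192L$, let $\mathcal U_k$ be the set of vectors in $\mathbb R^n$ with $k$ entries equal to $\pm k^{-1/2}$ and the rest zero. For each $k\le n$, maximize $\|X^\top q\|$ over $q\in\mathcal U_k$, and list $X^\top q/\|X^\top q\|$.
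- If $\lambda^2<192L$, let $p$ attain the minimum in $H(\delta(n))$. List a unit vector $v$ that maximizes $\#\{i:\langle v,w_i\rangle>p\lambda\}$.

**Algorithm A1: Search and Validate** (budget $N\le T$; it halts when the budget is spent)

1. In phase $n=1,2,4,\dots$, draw $2n$ points from every source.
2. Form each source's candidates from its first $n$ points. For each candidate $v$ of source $s$, let $\hat r(s,v)$ be the average of $r_v$ over the other $n$ points.
3. If some $\hat r(s,v)\ge\delta(n)+37e_n$, end the search and keep the direction $v$ from the maximizing pair. Otherwise, start the next phase.
4. Spend the remaining budget on Algorithm 1 with score $r_v$ and width $1$.

## C Theory Details

Besides the Hoeffding and Chernoff bounds, we use four standard facts.

**(F1)** If $V\sim\chi^2_k$, then $|V-k|\le2\sqrt{kz}+2z$ with probability at least $1-2e^{-z}$ (Laurent and Massart, 2000).

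**(F2)** Let $Z$ have $n$ independent, centered, isotropic rows in $\mathbb R^k$, with sub-Gaussian norm bounded by an absolute constant. Then $\|Z^\top Z-nI\|\le C(\sqrt{n(k+z)}+k+z)$ with probability at least $1-2e^{-z}$ (Vershynin, 2018, Theorem 4.6.1).

**(F3)** Let $P_n$ be the empirical law of $n$ independent draws from a law $P$ on $\mathbb R^d$. With probability at least $1-e^{-z}$, every halfspace $F$ satisfies $|\sqrt{P_n(F)}-\sqrt{P(F)}|\le C\sqrt{(d\log(2n)+z)/n}$. This is the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1).

**(F4)** For $T\ge K\ge2$, the minimax regret of the $K$-armed Bernoulli bandit is at least $c\sqrt{KT}$ (Auer et al., 2002).

### C.1 Proof of Theorem 1

Lemmas 1–4 give the upper bound, and Lemmas 5–6 give the lower bound.

**Lemma 1.** *Estimator (2) satisfies $\mathbb P(|\hat o-o_s|>8A\sqrt{z/n})\le6e^{-z}$ for all $z\ge0$.*

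*Proof.* We may assume $z\ge1$. Suppose first that $\gamma\ge D^{-1/4}$. Decomposing $\bar w$ along $u$ and $u^\perp$ gives

$$\|\bar w\|^2-\frac{d-1}n=\Big(\lambda\bar\xi+\frac Z{\sqrt n}\Big)^2+\frac{V-(d-1)}n,$$

with $Z\sim\mathcal N(0,1)$ and $V\sim\chi^2_{d-1}$. Since $|\sqrt{(x^2+y)_+}-|x||\le\sqrt{|y|}$,

$$\gamma|\hat o-o_s|\le|\bar\xi-\gamma o_s|+\frac{|Z|+\sqrt{|V-d+1|}}{\lambda\sqrt n}.$$

With probability at least $1-6e^{-z}$, we have $|\bar\xi-\gamma o_s|\le\sqrt{2z/n}$, $|Z|\le\sqrt{2z}$ and $|V-d+1|\le4z\sqrt d$. The right side is then at most $5D^{1/4}\sqrt{z/n}$.

In the other case $A=\sqrt D$, and clipping settles $z>n$. The error before clipping is

$$\Big(\frac1n\sum_i\xi_i^2-o_s\Big)+\frac2{n\lambda^2}\sum_i\xi_i\langle\mu,g_i\rangle+\frac1{n\lambda^2}\Big(\sum_i\|g_i\|^2-nd\Big).$$

With probability at least $1-6e^{-z}$, the three terms have absolute values at most $\sqrt{z/(2n)}$, $2\sqrt{2z/n}$ and $2\sqrt{Dz/n}+2z/n$. For $z\le n$, these sum to at most $8\sqrt{Dz/n}$. ∎

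**Lemma 2.** *Let the sources have values $\theta_s\in[0,1]$, and let $B\ge1$. Suppose the estimate from a batch of size $n$ satisfies $\mathbb P(|\hat\theta-\theta_s|>B\sqrt{z/n})\le6e^{-z}$ for all $z\ge0$. Then Algorithm 1 has regret at most $C\min\{N,B\sqrt{KN}\}$ with respect to these values.*

*Proof.* The bound $N$ is trivial, so assume $m=N/K\ge1$. Generate all batches in advance. Let $Y_{s,n}$ be the absolute error of the size-$n$ batch of source $s$. Sums over $n$ below run over powers of two. Integrating the tail gives

$$\mathbb E(Y_{s,n}-x)_+\le6Bn^{-1/2}e^{-nx^2/B^2}\qquad(x\ge0).$$

The index of a best source $s^*$ is always at least $\theta_{s^*}-U$, where $U=\sup_n(Y_{s^*,n}-b(n))_+$. We have

$$\mathbb EU\le\sum_n6Bn^{-1/2}\min\{1,n/m\}\le CB/\sqrt m.$$

Put $x_0=B/\sqrt m$. If $s$ is chosen again after its batch of size $n$, comparing indices gives

$$\theta_{s^*}-\theta_s\le U+x_0+(Y_{s,n}+b(n)-x_0)_+.$$

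Its next batch has at most $2n$ points. The regret is therefore at most

$$K+N(\mathbb EU+x_0)+\sum_s\sum_n2n\,\mathbb E(Y_{s,n}+b(n)-x_0)_+.$$

A summand with $n\le m$ is at most $CB\sqrt n\,(1+\sqrt{\log(m/n)})$. A summand with $n>m$ is at most $12B\sqrt n\,e^{-n/m}$. Each inner sum is thus at most $CB\sqrt m$, which proves the claim. ∎

The score $r_v$ ranges over an interval of length $\sqrt2$, so Hoeffding's inequality allows $B=1$. By (3), Algorithm 1 with score $r_v$ and any budget up to $T$ has overlap regret at most $C\sqrt{KT}/\kappa(v)$.

**Lemma 3.** *Write a matrix as $X=bu^\top+G$ with $b=Xu$. Let $\mathcal U$ be a compact set of unit vectors, and let $k\ge16D$. Suppose*

$$\max_{q\in\mathcal U}\langle q,b\rangle^2\ge k\lambda^2/4,\qquad\max_{q\in\mathcal U}\big|\|G^\top q\|^2-(d-1)\big|\le k\lambda^2/16.$$

*If $\hat q$ maximizes $\|X^\top q\|$ over $\mathcal U$, then $v=X^\top\hat q/\|X^\top\hat q\|$ is aligned.*

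*Proof.* Since $Gu=0$, we have $\|X^\top q\|^2=\langle q,b\rangle^2+\|G^\top q\|^2$. Hence $\langle\hat q,b\rangle^2\ge k\lambda^2/8$. Using $d\le k\lambda^4/16$ and $\lambda\ge1$,

$$\langle v,\mu\rangle^2=\frac{\lambda^2\langle\hat q,b\rangle^2}{\langle\hat q,b\rangle^2+\|G^\top\hat q\|^2}\ge\frac{k\lambda^4/8}{3k\lambda^2/16+d}\ge\frac12.\qquad∎$$

**Lemma 4.** *Let $z\ge0$, and let the rows of $X$ be the hard features of $a\ge C_0(D+z)$ independent hard-only points. The top right singular vector of $X$ is aligned with probability at least $1-3e^{-z}$.*

*Proof.* Choose a large absolute constant $\lambda_0$, and then choose $C_0$ large.

Suppose $\lambda\ge\lambda_0$. We apply Lemma 3 with $k=a$ and $\mathcal U$ the unit sphere. For the normalized label vector $q$, we have $\langle q,b\rangle\sim\mathcal N(\lambda\sqrt a,1)$. So the first hypothesis fails with probability at most $e^{-a\lambda^2/8}\le e^{-a}$. The matrix $G$ is standard Gaussian on $u^\perp$. By (F2) and $d\le a\lambda^4/C_0$, with probability at least $1-2e^{-a}$,

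$$\|GG^\top-(d-1)I\|\le C(\sqrt{da}+a)\le a\lambda^2/16.$$

Suppose $\lambda<\lambda_0$, so that $a\ge C_0(d+z)/\lambda_0^4$. Applying (F2) to the whitened rows gives $\|X^\top X/a-I-\mu\mu^\top\|\le1/4$ with probability at least $1-2e^{-z}$. The top eigenvector then satisfies $\langle v,\mu\rangle^2\ge\lambda^2-1/2\ge1/2$. ∎

**Lemma 5.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Observe $a$ hard-only points and $m$ further points. Each further point is independently overlap with probability $\Delta$, and easy-only otherwise. Let $P$ be the joint law of the features when $\mu$ is uniform on $\{\pm\lambda/\sqrt d\}^d$, and let $Q$ be their law when $\mu=0$. Suppose*

$$D\ge1/c_0,\qquad a\le c_0D,\qquad m\Delta^2\le c_0A^2,$$

*and that either* (i) $m\Delta\le c_0D$ *or* (ii) $m\lambda^2H(\Delta)\le c_0D$. *Then* $\mathrm{TV}(P,Q)\le1/10$.

*Proof.* Here $o(1)$ denotes a quantity that tends to zero with $c_0$, uniformly in the other parameters. It suffices to find a measure $P'\le P$ of mass $1-o(1)$ with $\mathbb E_Q(dP'/dQ)^2\le1+o(1)$, because then $\mathbb E_Q(dP'/dQ-1)^2=o(1)$.

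**Second moments.** Let $\mu,\mu'$ be independent draws from the prior, and put $\zeta=\langle\mu,\mu'\rangle$. Since $D=d/\lambda^4$ here, $\zeta$ is sub-Gaussian with variance proxy $1/D$. Thus

$$\mathbb Ee^{\theta\zeta}\le e^{\theta^2/(2D)},\qquad\mathbb Ee^{\theta\zeta^2}\le(1-2\theta/D)^{-1/2}\ \ (0\le\theta<D/2),\qquad\mathbb P(|\zeta|>1)\le2e^{-D/2}.$$

For the hard-only points, the likelihood ratios at $\mu$ and $\mu'$ have inner product $\cosh^a\zeta\le e^{a\zeta^2/2}$ in $L^2(Q)$.

For the other points, put $\Gamma=\mathbb E[\mathbb E(y\mid x_{\rm easy})^2]=\mathbb E\tanh^2\langle\mu_e,x_{\rm easy}\rangle\le1$. We have $\Gamma\le2\min\{1,\|\mu_e\|^2\}$ and $\gamma\ge0.68\min\{1,\|\mu_e\|\}$, so $\Gamma\le5\gamma^2$. Therefore $\nu=m\Delta^2$ satisfies

$$\nu\le c_0D,\qquad\Gamma\nu\le5c_0\sqrt D.$$

The likelihood ratio of these $m$ points is

$$\Lambda_\mu=\mathbb E_{I,y}\prod_{i\in I}\exp\big(y_i\langle\mu,x_{{\rm hard},i}\rangle-\lambda^2/2\big).$$

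Here $I$ is the random set of overlap points, and each $y_i$ follows its conditional law given $x_{{\rm easy},i}$. Take a second, conditionally independent copy $(I',y')$, and let $J=|I\cap I'|\sim\mathrm{Bin}(m,\Delta^2)$. Since $\mathbb Ey_iy_i'=\Gamma$,

$$\mathbb E_Q\Lambda_\mu\Lambda_{\mu'}=\mathbb E_J\,\psi(\zeta)^J,\qquad\psi(\zeta)=\cosh\zeta+\Gamma\sinh\zeta\le e^{\Gamma\zeta+\zeta^2/2}.$$

The inequality is Hoeffding's lemma.

**Case (i).** Obtain $P'$ by restricting to $|I|\le k:=\sqrt{c_0}\,D$. By Markov's inequality, this removes mass at most $\sqrt{c_0}$. By Cauchy–Schwarz, the second moment is at most

$$\mathbb E\big[e^{(a+k)\zeta^2/2+\Gamma\zeta J}1_{J\le k}\big]\le\big(\mathbb Ee^{(a+k)\zeta^2}\big)^{1/2}\big(\mathbb E[e^{2\Gamma^2J^2/D}1_{J\le k}]\big)^{1/2}.$$

The first factor is $1+o(1)$. When $J\le k$, considering $J\le4\nu$ and $J>4\nu$ separately gives $J^2\le16\nu^2+2k(J-2\nu)_+$. Moreover,

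$$\mathbb Ee^{(J-2\nu)_+}\le1+e^{(e-3)\nu}\le2.$$

By Jensen's inequality, the expectation in the second factor is at most $e^{800c_0^2}\,2^{4\sqrt{c_0}}=1+o(1)$.

**Case (ii).** We first bound the Kullback–Leibler divergence of one of the $m$ points from its law under $Q$, for fixed $\mu$. Revealing its label can only increase the divergence, so

$$\mathrm{KL}\le\mathbb E\,\varphi(1+\Delta(\ell-1)),\qquad\varphi(x)=x\log x-x+1,\qquad\ell=e^{\lambda Z-\lambda^2/2},$$

where $Z\sim\mathcal N(0,1)$. Let $p$ attain the minimum in $H(\Delta)$. On $\{\ell\le1\}$, the integrand is at most $\Delta^2\le H(\Delta)$. On $\{\ell>1\}$, it is at most

$$\varphi(1+\Delta\ell)\le\Delta\ell\log(1+\Delta\ell)\le(\Delta\ell)^p(1+\log\ell).$$

For the last step, consider $\Delta\ell\le1$ and $\Delta\ell>1$ separately. Tilting by $\ell^p$ shifts the mean of $Z$ to $p\lambda$. Hence

$$\mathrm{KL}\le H(\Delta)\big(2+\mathbb E(\lambda Z+(p-\tfrac12)\lambda^2)_+\big)\le5\lambda^2H(\Delta).$$

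Obtain $P'$ by restricting, for each $\mu$, to $\log\Lambda_\mu\le D/8$. Under parameter $\mu$, the negative part of $\log\Lambda_\mu$ has mean at most $1/e$. By Markov's inequality, the removed mass is at most $8(m\,\mathrm{KL}+1)/D\le48c_0$.

Let $W(\mu,\mu')$ be the inner product of the truncated versions of $\Lambda_\mu$ and $\Lambda_{\mu'}$. It is always at most $e^{D/8}$. For $|\zeta|\le1$, it also satisfies

$$W\le e^{\nu(\psi(\zeta)-1)}\le e^{\nu\zeta^2+2\Gamma\nu|\zeta|}\le e^{5c_0+6c_0D\zeta^2}.$$

Thus $\mathbb EW^2\le e^{10c_0}(1-24c_0)^{-1/2}+2e^{-D/4}=1+o(1)$. The second moment is at most $(\mathbb Ee^{a\zeta^2}\,\mathbb EW^2)^{1/2}\le1+o(1)$. ∎

**Lemma 6.** *Let $\Delta\in(0,1]$ satisfy $(S/K)\Delta^2\le c_0A^2$. Suppose also that $(S/K)\Delta\le c_0D$ or $(S/K)\lambda^2H(\Delta)\le c_0D$. Then $R^*\ge c(\sqrt{KT}+S\Delta)$.*

*Proof.* A Bernoulli arm of mean $q_s$ can simulate a source with $h_s=h$ and $o_s=(1-h)q_s$. With probability $h$, output a hard-only point. Otherwise, output an overlap point if the reward is one and an easy-only point if it is zero. So (F4) gives $R^*\ge c\sqrt{KT}$.

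If $D<1/c_0$, then $S\Delta\le A\sqrt{KS}\le C\sqrt{KT}$. If $S\le200K/c_0$, then $S\Delta\le CK\le C\sqrt{KT}$. We may exclude both cases. Put

$$N=\lfloor c_0S/100\rfloor,\qquad m=\lfloor3N/(2K)\rfloor.$$

Then $N\ge cS$ and $m\le\min\{S/K,3N/4\}$.

Fix a policy, and let $N_j$ count its queries to source $j$ in the first $N$ steps. Take $h_s=h$ for all $s$. When $\mu=0$, all sources have the same law, whatever their overlap densities. Choose $j$ with $\mathbb EN_j\le N/K$ under this reference law. By Markov's inequality, the event $\mathcal E=\{N_j\le m\}$ has reference probability at least $1/3$.

Now set $o_j=(1-h)\Delta$ and $o_s=0$ for $s\ne j$, and draw $\mu$ from the prior of Lemma 5. Because all $h_s$ agree, we can decide in advance which of the first $N$ steps return hard-only points. Their number has mean $hN\le c_0D/100$, so it exceeds $c_0D$ with probability at most $1/100$.

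Condition on this set of steps. The event $\mathcal E$ is determined by the hard-only points, the first $m$ other points of source $j$, and independent randomness whose law does not depend on $\mu$. By Lemma 5, $\mathcal E$ now has probability at least $1/3-1/100-1/10>1/5$.

On $\mathcal E$, at least $N/4$ queries each lose at least $\Delta/2$. The regret averaged over $\mu$ is therefore at least $N\Delta/40$. ∎

**Proof of Theorem 1.** Note first that $h\ge1/(100K)$ implies $A^2S\le D^2/h\le100KD^2$.

*Upper bound.* In Algorithm 2, the hard features of successive hard-only points can be read from one independent sequence, since their law does not depend on the source. If $N<T$, the number seen in step 2 stochastically dominates $\mathrm{Bin}(N,h)$. It is below $a$ with probability at most $e^{-a/4}$.

By Lemma 4 with $z=\log(T/K)$, the vector $v$ is then aligned except with probability $4K/T$. Lemmas 1 and 2 give, for every $h\in[0,1/2]$,

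$$\text{regret of Algorithm 2}\le C\big(\sqrt{KT}+\min\{N,A\sqrt{KN}\}\big).\tag{5}$$

If $S=T$ or $\log(T/K)\le D$, then $N\le CS$, and we are done. Otherwise $N\le CS\log(T/K)/D$, and the hypothesis gives

$$A^2N\le CKD\log(T/K)\le CK\log^2(T/K)\le CT.$$

In that case (5) is at most $C\sqrt{KT}$.

*Lower bound.* Apply Lemma 6 with $\Delta=c_0\min\{1,A\sqrt{K/S},KD/S\}$. For every $h\in[0,1/2]$, this gives

$$R^*\ge c\big(\sqrt{KT}+\min\{S,A\sqrt{KS},KD\}\big).\tag{6}$$

The hypothesis says that $A\sqrt{KS}\le10KD$, so the last entry of the minimum can be dropped. ∎

### C.2 Proof of Theorem 2

**Lemma 7.** *Let $\lambda\ge2$ and $n\le T$. If a source has overlap density $o\ge\delta(n)$, the candidate list from $n$ of its points contains an aligned vector with probability at least $1-3T^{-2}$.*

*Proof.* **Case $\lambda^2\ge192L$.** Since $\Psi(x)\ge1/x$, we have $no\ge C_1L^4D$. The number $k$ of overlap points is thus at least $C_1L^4D/2$, except with probability $T^{-2}$. Condition on such a vector $\xi=(\xi_1,\dots,\xi_n)$. We apply Lemma 3 to $\mathcal U_k$.

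The vector $\xi/\sqrt k$ verifies the first hypothesis, except with probability $e^{-k\lambda^2/8}\le T^{-2}$. For the second, use $|\mathcal U_k|\le e^{kL}$ and (F1) with $z=3kL$. Except with probability $T^{-2}$,

$$\max_{q\in\mathcal U_k}\big|\|G^\top q\|^2-(d-1)\big|\le2\sqrt{3dkL}+6kL\le k\lambda^2/16,$$

provided $C_1$ is large.

**Case $4\le\lambda^2<192L$.** Write $\delta=\delta(n)$, $\tau=p\lambda$ and $\beta=\bar\Phi(\tau-\lambda)$. By (1), $\mathbb P(\xi=1)\ge o/2$. So the halfspace $\{\langle u,w\rangle>\tau\}$ has probability at least

$$\pi_1=(1-o)\bar\Phi(\tau)+o\beta/2.$$

Log-concavity gives $\bar\Phi(x+1)/\bar\Phi(x)\le\bar\Phi(1)/\bar\Phi(0)<1/3$ for $x\ge0$. Since $\tau\ge\lambda\ge2$, it follows that $\bar\Phi(\tau-1)\le\beta/3$. Thus, for a unit vector $v$ with $|\langle v,\mu\rangle|\le1$, the halfspace $\{\langle v,w\rangle>\tau\}$ has probability at most

$$\pi_0=(1-o)\bar\Phi(\tau)+o\beta/3.$$

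We have

$$(\sqrt{\pi_1}-\sqrt{\pi_0})^2\ge\frac{(o\beta)^2}{144(\bar\Phi(\tau)+o\beta)}\ge c\min\Big\{\delta\beta,\frac{(\delta\beta)^2}{\bar\Phi(\tau)}\Big\}.$$

Put $\rho=\delta e^{(p-1/2)\lambda^2}$. The Gaussian tail bounds and the definition of $H$ give

$$\delta\beta\ge\frac c\lambda\,\rho\,e^{-p^2\lambda^2/2},\qquad\bar\Phi(\tau)\le\frac1\lambda e^{-p^2\lambda^2/2},\qquad H(\delta)=\rho^pe^{-p^2\lambda^2/2}.$$

The expression minimized in $H(\delta)$ has logarithmic derivative $\log\rho$ at $p$. So either $\rho=1$, or $p=1$ and $\rho\ge1$, or $p=2$ and $\rho\le1$. In each case $\min\{\rho,\rho^2\}=\rho^p$. By (4), $D\ge d/\lambda^4$ and $\lambda^2<192L$,

$$(\sqrt{\pi_1}-\sqrt{\pi_0})^2\ge\frac{cH(\delta)}\lambda\ge\frac{cC_1L^4D}{\lambda n}\ge\frac{cC_1dL}n.$$

Apply (F3) with $z=2L$. For large $C_1$, the direction $u$ has a larger count than every $v$ with $|\langle v,\mu\rangle|\le1$. The maximizer is therefore aligned. ∎

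**Lemma 8.** *For $\lambda\ge2$, Algorithm A1 has regret at most $C(N\delta(N/K)+\sqrt{LKT})$.*

*Proof.* There are at most $T$ candidates over all completed phases. By Hoeffding's inequality and Lemma 7, the following hold in every completed phase, except with total probability $C/T$:

- every candidate satisfies $|\hat r(s,v)-\kappa(v)o_s|\le e_n$;
- if $o^*\ge\delta(n)$, a fixed best source has an aligned candidate.

The exceptional event costs at most $C$, so assume both statements.

Suppose the search ends in phase $n$ with the pair $(s,v)$. Then $o^*\ge\delta(n)+36e_n$. Comparing $v$ with the best source's aligned candidate gives

$$\kappa(v)o^*\ge\kappa(v)o_s\ge o^*/9-2e_n\ge o^*/18.$$

So $\kappa(v)\ge1/18$, and step 4, which uses fresh points, costs at most $C\sqrt{KT}$.

Let $n$ be the last phase completed without ending the search. If there is none, the search costs at most $2K$. Otherwise, either $o^*<\delta(n)$ or $o^*/9-e_n<\delta(n)+37e_n$. In both cases $o^*\le C(\delta(n)+e_n)$.

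The search uses at most $8Kn$ points, each costing at most $o^*$. The claim follows because $n\le N/K$ and $n(\delta(n)+e_n)$ is nondecreasing. ∎

**Proof of Theorem 2.** *Upper bound.* The first-stage budget of Algorithm 2 satisfies $N\le CLS$. Thus (5) gives the bound for the first two entries of $M$.

If $\lambda<2$, taking $p=2$ shows that the third entry is at least $e^{-2}\sqrt{DKS}\ge e^{-2}A\sqrt{KS}$. Nothing more is needed in this case.

If $\lambda\ge2$, replace step 2 of Algorithm 2 by Algorithm A1. The analysis of steps 3–4 is unchanged. The monotonicity properties of $\Psi$ give

$$N\delta(N/K)=C_1L^4N\,\Psi\Big(\frac N{KD}\Big)\le CL^5S\,\Psi\Big(\frac S{KD}\Big).$$

Lemma 8 now gives the bound for the third entry. All three entries are known to the policy, so it can choose the better algorithm in advance.

*Lower bound.* If $\lambda^2\ge2L$, then $S\Psi(S/(KD))=KD$, and (6) applies. Otherwise take $\Delta=c_0M/(\lambda^2S)$. Then $(S/K)\Delta^2\le c_0A^2$. By (4),

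$$H(\Delta)\le\frac{c_0}{\lambda^2}\,H\Big(\Psi\Big(\frac S{KD}\Big)\Big)=\frac{c_0KD}{\lambda^2S}.$$

Lemma 6 gives $R^*\ge c(\sqrt{KT}+M/\lambda^2)$, and $\lambda^2\le2\min\{\lambda^2,L\}$ in this case. ∎

### C.3 Proof of Theorem 3

The upper bound follows from (5) with $N=T$. For the lower bound, suppose the stated policy exists. Since $R^*\ge c\sqrt{KT}$, we must have $D^{1/4}\ge cd^\eta$. In particular, $D=d/\lambda^4$ for large $d$. Put

$$\Delta_0=d^{-\eta/2}\min\{1,D^{1/4}\sqrt{K/T}\},$$

$$n_1=\lceil(\Delta_0\log d)^{-2}\rceil,\qquad k_1=\lceil\Delta_0n_1\rceil,\qquad k_2=\lfloor\sqrt d/\log d\rfloor.$$

These parameters satisfy the conditions of the BPC conjecture. For large $d$, the fraction $\Delta=k_1/n_1$ lies in $[\Delta_0,2\Delta_0]$. We build a test in four steps.

**Step 1: Gaussian entries.** Let $\theta=1/\log d$, and let $\phi_\theta$ be the density of $\mathcal N(\theta,1)$. Replace each one in the matrix by a draw from $\phi_\theta$. Replace each zero by a draw from the density proportional to $(2\phi_0-\phi_\theta)_+$. Rejection sampling from $\phi_0$ produces the latter with acceptance probability at least $1/2$.

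A fair bit is mapped to a law whose total variation distance from $\mathcal N(0,1)$ is at most

$$\int(\phi_\theta-2\phi_0)_+\le\bar\Phi\Big(\frac{\log2}\theta-\frac\theta2\Big)=d^{-\omega(1)}.$$

Condition on the planted sets, if there are any. Up to total variation $o(1)$, the rows are now independent Gaussians with covariance $I_d$. The planted rows share a mean of norm $\theta\sqrt{k_2}$, and all other rows have mean zero.

**Step 2: Cloning.** Let $\ell=\lfloor\theta^2k_2/\lambda^2\rfloor\asymp\sqrt D/\log^3d$, so that $\ell\ge d^\eta$ for large $d$. Stack each row above $\ell-1$ fresh standard Gaussian rows. Multiply by an orthogonal matrix whose first column is $\ell^{-1/2}(1,\dots,1)^\top$. This gives $\ell$ independent clones, each with the original mean divided by $\sqrt\ell$.

Replace each clone $x$ by $\alpha x+\sqrt{1-\alpha^2}\,g$, with fresh noise $g$ and $\alpha=\lambda\sqrt\ell/(\theta\sqrt{k_2})\le1$. The clones of planted rows now have a common mean $\mu$ of norm $\lambda$.

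**Step 3: Independent samples.** Let $m=\lfloor3T/(2K)\rfloor$ and $r=\lceil\log d\rceil$. Draw $rm$ uniform row indices with replacement, and take an unused clone for each draw. The expected number of draws of a given row is

$$rm/n_1\le Cd^{-\eta}\sqrt D\log^3d=o(\ell).$$

By a Chernoff bound, some row runs out of clones with probability at most $n_12^{-\ell}=o(1)$.

Up to total variation $o(1)$, we thus obtain $rm$ independent vectors $w$. Their law is $\mathcal N(0,I)$ in the uniform case and $(1-\Delta)\mathcal N(0,I)+\Delta\mathcal N(\mu,I)$ in the planted case. For each $w$, draw a uniform label $y$ and $x_{\rm easy}\sim\mathcal N(y\mu_e,I)$, and form the point $[x_{\rm easy},yw]$. These are points from a source of overlap density $0$ or $\Delta$, respectively.

**Step 4: The test.** Run the policy $r$ times. In each run, choose a source $j$ uniformly and supply it from $m$ unused points of Step 3. Supply the other sources with fresh easy-only points. The run *fires*, and is stopped, if the policy requests source $j$ more than $m$ times. Declare the matrix planted if every run fires.

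In the uniform case, all sources are identical and $j$ is uniform. By Markov's inequality, each run fires with probability at most $2/3$, independently of the others.

In the planted case, a run that does not fire loses at least $\Delta T/4$. The assumed regret bound equals $d^{-\eta/2}\Delta_0T$, so this has probability at most $4d^{-\eta/2}$.

The test runs in polynomial time, and its total error is at most

$$(2/3)^r+4rd^{-\eta/2}+o(1)\longrightarrow0.$$

This contradicts the BPC conjecture. ∎
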